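\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}_\rho}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bD}{\bar\Delta}
\DeclareMathOperator{\med}{median}

\title{The Regret Exponent of Partially Known\\ Linear Quadratic Regulators under Correlated Noise}
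\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial knowledge of the dynamics can reduce the regret of learning a linear quadratic regulator from $\sqrt T$ to $\log T$ when the noise is white. We determine the optimal regret when the noise is instead a stationary Gaussian process with an unknown spectrum, whose memory decays like $\rho^i$. For any affine side information on the system matrices, and under a non-degeneracy condition, the local minimax regret exponent is $\min\{\alpha,1/2\}$ with $\alpha=\log\lambda/\log\rho$. Here $\lambda$ is the modulus of an explicit pole of the optimal closed loop; if the input matrix is known, it is the fastest pole. We also determine the price of not knowing $\rho$. An algorithm with regret $T^\beta$ under white noise, $0<\beta\le1/2$, has worst-case exponent at least $\med\{\beta,\alpha,1-\beta\}$, and one efficient algorithm attains this for all $\rho$ simultaneously. Every algorithm with logarithmic regret under white noise has nearly linear regret under some nearly white Gaussian noise.
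\end{abstract}

\section{Introduction}

In the linear-quadratic regulator (LQR), a state evolves as
\[
x_{t+1}=Ax_t+Bu_t+w_t ,
\]
and a controller picks the actions $u_t$ so as to keep a quadratic cost small. If $A$ and $B$ must be learned during operation, the optimal regret over $T$ rounds is of order $\sqrt T$ \citep{abbasi,cohen,mania,naive}. \citet{cassel} discovered that partial knowledge changes this picture. The regret is polylogarithmic if $B$ is known, or if $A$ is known and the optimal gain has full row rank, because the noise then does the exploring at no cost. Later work has sharpened these bounds and characterized the side information that makes them possible \citep{jedra,ziemann,liuA,liuB}.

This mechanism relies on the noise being white. A learner who never probes sees only the correlations of the closed loop, and attributes all of them to the plant. Disturbances such as wind, load or demand have correlations of their own, and an error in the plant can then be hidden in the noise. Does partial knowledge still help when these correlations are unknown? One might expect exponentially decaying correlations to cost only logarithmic factors, as they often do in learning theory. One might also expect an unknown spectrum to bring back the $\sqrt T$ rate at once.

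We show that neither is the case. The regret is a power of $T$ whose exponent is a ratio of two time scales:
\[
\text{regret}\;\approx\;T^{\min\{\alpha,\,1/2\}},
\qquad
\alpha=\frac{\text{correlation time of the noise}}{\text{time constant of a critical closed-loop mode}} .
\]
The law applies to general affine side information, including both settings of \citet{cassel}, and logarithmic regret is its endpoint $\alpha=0$. We also find the exact trade-off faced by a learner who does not know the correlation time, and attain it with an efficient algorithm.

\subsection{Setup: Learning in LQR with Correlated Noise}

The state is $x_t\in\mathbb R^d$ with $x_1=0$, the action is $u_t\in\mathbb R^k$, and the cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$ with $Q,R\succ0$. Write $\theta=[A\;B]$ and $z_t=(x_t;u_t)$, so that $x_{t+1}=\theta z_t+w_t$. The learner observes the states and may randomize. It knows $Q,R,T$, a stabilizing gain $K_0$, and an affine space $\Theta$ that contains $\theta$. Let $\cV=\Theta-\Theta\neq\{0\}$ be the space of unknown directions. We assume throughout that $(A,B)$ is controllable.

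The noise is generated from i.i.d.\ innovations $\xi_t\sim\mathcal N(0,I)$, $t\in\mathbb Z$, by an unknown filter $H=(H_i)_{i\ge1}$:
\[
w_t=\xi_t+\sum_{i\ge1}H_i\xi_{t-i}=\xi_t+\sum_{i\ge1}\Phi_iw_{t-i}.
\]
Here $I-\sum_i\Phi_is^i$ is the inverse of the power series $I+\sum_iH_is^i$, and we set $H_0=I$. For $\rho\in(0,1)$ let
\[
\nrm H_\rho=\sum_{i\ge1}\rho^{-i}\nrm{H_i},
\qquad
\cW=\{H:\nrm H_\rho<\infty,\ \nrm\Phi_\rho<\infty\}.
\]
The set $\cW$ is open, by the Neumann series. It contains white noise ($H=0$) and all ARMA filters whose poles and zeros have modulus below $\rho$.

A \emph{model} is a pair $(\theta,H)\in\Theta\times\cW$, and the distance between two models is $\nrm{\theta-\theta'}+\nrm{H-H'}_\rho$. Let $J_\star$ be the optimal long-run average cost of a causal controller that knows the model. The regret is $R_T=\sum_{t=1}^T(c_t-J_\star)$. The local minimax regret $\mathcal R_T(\theta,H,\delta)$ is the infimum over algorithms of the supremum of $\E R_T$ over all models within distance $\delta$ of $(\theta,H)$.

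\subsection{Main results}

Let $P$ be the positive definite solution of the Riccati equation of $\theta$, and put
\[
\Psi=R+B^\top PB,\qquad K=-\Psi^{-1}B^\top PA,\qquad M=A+BK .
\]
The eigenvalues of $M$ are the closed-loop \emph{poles}. Let $\Pi_s$ be the spectral projector of $M$ for the poles of modulus at least $s$. A perturbation $\Delta=[\Delta_A\;\Delta_B]$ of the plant changes the closed loop by $\bD=\Delta_A+\Delta_BK$.

\begin{definition*}[critical pole]
The \emph{critical modulus} $\lambda=\lambda(\theta)$ is the largest $s>0$ for which $\Delta\mapsto\bD\Pi_s$ is injective on $\cV$, and is $0$ if there is no such $s$. We set $\alpha=\log\lambda/\log\rho\in(0,\infty]$. A direction $\Delta\in\cV$ is \emph{critical} if $\bD\Pi_s=0$ for all $s>\lambda$. The system $\theta$ is \emph{regular} if some critical direction has $Z(\Delta)\ne0$, where
\begin{equation}\label{eq:Z}
Z(\Delta)=\Psi^{-1}\Big(\Delta_B^\top PM+B^\top\sum_{a\ge0}(M^\top)^a\bD^\top PM^{a+2}\Big).
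\end{equation}
\end{definition*}

In words, one goes through the closed-loop modes from slowest to fastest, and stops when they determine the unknown parameters. Regularity says that the last directions to be determined matter for control. Lemma~\ref{lem:examples} verifies the following cases.
\begin{itemize}[nosep]
\item If $B$ is known and $A$ is not, $\lambda$ is the smallest modulus of a pole. The system is regular whenever $A$ is invertible.
\item If $A$ is known and $B$ is not, $\lambda$ is the largest $s$ for which $K\Pi_s$ has rank $k$. The system is regular whenever $A$ is invertible and the poles are distinct.
\item If both are unknown, $\lambda=0$. The system is regular whenever $A\ne0$.
\end{itemize}

\begin{theorem}\label{thm:law}
Let $\theta$ be regular and $\rho\in(0,1)$. There is an open dense set $\cG\subseteq\cW$, which contains white noise, such that for every $H\in\cG$,
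\[
\lim_{\delta\to0}\liminf_{T\to\infty}\frac{\log\mathcal R_T(\theta,H,\delta)}{\log T}
=\lim_{\delta\to0}\limsup_{T\to\infty}\frac{\log\mathcal R_T(\theta,H,\delta)}{\log T}
=\min\Big\{\frac{\log\lambda}{\log\rho},\ \frac12\Big\}.
\]
\end{theorem}

Theorem~\ref{thm:law} follows from two sharper statements, which match up to logarithmic factors.

\begin{theorem}\label{thm:upper}
For every $\beta\in(0,1/2]$ there is an efficient algorithm (Algorithm~\ref{alg}), which is not given $\rho$, whose expected regret on every model as in Theorem~\ref{thm:law} is at most
\[
T^{\med\{\beta,\,\alpha,\,1-\beta\}}\,(\log T)^{O(1)} .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $(\theta,H)$ be as in Theorem~\ref{thm:law}. There are $c,C>0$ such that, for all large $T$ and every $r\ge1$, some model $(\theta',H')$ within distance $C/\log T$ has the following property. Every algorithm with $\E R_T\le r$ on $(\theta,H)$ satisfies, on $(\theta',H')$,
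\[
\E R_T\ \ge\ \frac{c\,\min\{T^{\alpha},\,T/r\}}{(\log T)^{2d+4}}-Cr .
\]
\end{theorem}

Consequently, an algorithm whose regret on $\theta$ under white noise is $T^{\beta+o(1)}$ has local worst-case exponent at least $\med\{\beta,\alpha,1-\beta\}$, for every $\rho$. The curve in Theorem~\ref{thm:upper} is therefore the best possible.

\subsection{Discussion}

The exponent has a simple explanation. At lag $h$, an error $\varepsilon$ in a critical direction leaves a trace of size $\varepsilon\lambda^h$ in the correlations of the trajectory. The noise can account for a trace of size $\rho^h$, and sampling error hides one of size $T^{-1/2}$. The most revealing lag has $\rho^h=T^{-1/2}$. It gives $\varepsilon=T^{(\alpha-1)/2}$ and regret $T\varepsilon^2=T^\alpha$. Probing is cheaper than this exactly when $\rho>\lambda^2$. For example, the scalar system $A=B=Q=R=1$ with $B$ known has $\lambda\approx0.382$. Its exponent is about $0.21$ at $\rho=0.01$, and reaches $1/2$ at $\rho\approx0.146$.

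Theorem~\ref{thm:lower} also shows that logarithmic regret is inherently fragile. Take $H=0$, $\rho\ge\lambda$, and $r$ polylogarithmic. Every algorithm with this regret under white noise suffers regret $T/(\log T)^{O(1)}$ on a nearby plant driven by a Gaussian moving average whose distance from white noise tends to zero. So there is no best-of-both-worlds guarantee in the sense of \citet{bubeck}, even if the second world contains only stationary Gaussian noise.

We do not determine the exponent at systems that are not regular, or at the exceptional filters outside $\cG$, where the noise may for instance cancel a pole. The powers of $\log T$ and the dependence on the dimensions are not optimized.

\subsection{Related work}

Logarithmic or polylogarithmic regret under side information and white noise appears in \citet{faradonbeh}, \citet{cassel}, \citet{jedra}, \citet{lee} and \citet{vignola}. Conditions that separate it from $\sqrt T$ regret are given by \citet{ziemann} and \citet{liuA}. The closest work is \citet{liuB}, which classifies the minimax regret of finite-dimensional affine families of partially observed systems as bounded, logarithmic, or a rational power of $T$. Our noise class is infinite-dimensional, the order of the hard filters grows with $T$, and every real exponent in $(0,1/2]$ occurs. Correlated noise of fixed order is classical in minimum-variance control \citep{lai}. For adversarial disturbances, \citet{simchowitz} obtains $\tilde O(\sqrt T)$ regret without side information.

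Several ingredients of our proofs are borrowed. The confounding of plant and noise in closed loop is well known \citep{gustavsson}, and so is the use of delayed signals as instruments \citep{soderstrom}. Our choice of the delay is in the spirit of \citet{lepskii}. Exponents that are ratios of logarithms arise in the extrapolation of analytic functions \citep{demanet}. The phases and the abort rule follow \citet{cassel}, and the regret identity is a version of one in \citet{foster}. Lower bounds that perturb a system while preserving its closed loop build on \citet{polderman} and \citet{naive}. What is new here is the approximate absorption of such a perturbation into the noise filter, and the proof that a learned controller does not erase the faint long-lag correlations from which it learns.

\section{Preliminaries}

The letters $c,C$ denote positive constants that may change from line to line. Vector norms are Euclidean and matrix norms are spectral.

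\subsection{Linear Quadratic Control with Correlated Noise}

The Riccati solution satisfies
\begin{equation}\label{eq:ric}
P=Q+K^\top RK+M^\top PM,\qquad RK+B^\top PM=0 .
\end{equation}
By the implicit function theorem, $P$ and $K$ are smooth in $\theta$. The powers of $M$ decay geometrically, uniformly on compact sets of stabilizable systems.

Let $\cF_t$ be generated by $(\xi_s)_{s<t}$ and the learner's randomness, so that $z_t$ is $\cF_t$-measurable. The optimal action is $Kx_t+f_t$, where
\[
f_t=-\Psi^{-1}B^\top\sum_{a\ge0}(M^\top)^aP\,\E[w_{t+a}\mid\cF_t].
\]
The two representations of the noise give
\[
\E[w_{t+a}\mid\cF_t]=\sum_{i\ge1}H_{a+i}\xi_{t-i}=\sum_{i\ge1}\sum_{m=0}^aH_{a-m}\Phi_{m+i}w_{t-i}.
\]
Hence $f_t=\sum_{i\ge1}D_i\xi_{t-i}=\sum_{i\ge1}F_iw_{t-i}$, where, with $Y=\sum_{a\ge0}(M^\top)^aPH_a$,
\begin{equation}\label{eq:F}
D_i=-\Psi^{-1}B^\top\sum_{a\ge0}(M^\top)^aPH_{a+i},\qquad
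F_i=-\Psi^{-1}B^\top\sum_{m\ge0}(M^\top)^mY\Phi_{m+i}.
\end{equation}
Both sequences are $O(\rho^i)$. Define the \emph{action error} $e_t=u_t-Kx_t-f_t$.

\begin{lemma}\label{lem:regret}
Every algorithm satisfies
\[
c\sum_{t<T}\E\nrm{e_t}^2-C\ \le\ \E R_T\ \le\ C\sum_{t\le T}\E\nrm{e_t}^2+C .
\]
The constants are uniform for $\theta$ in a compact set and $\nrm H_\rho,\nrm\Phi_\rho$ bounded.
\end{lemma}

Let $z_t^\star=(x^\star_t;u^\star_t)$ be the stationary optimal trajectory, given by $u_t^\star=Kx_t^\star+f_t$ and $x^\star_{t+1}=Mx_t^\star+Bf_t+w_t$. Then $z_t^\star=\sum_{i\ge1}G_i\xi_{t-i}$, where, with $D_0=0$,
\begin{equation}\label{eq:G}
G_i=\begin{bmatrix}I\\K\end{bmatrix}\sum_{a=0}^{i-1}M^{i-1-a}(H_a+BD_a)+\begin{bmatrix}0\\D_i\end{bmatrix}.
\end{equation}
Any other trajectory driven by the same noise satisfies
\begin{equation}\label{eq:track}
x_{t+1}-x^\star_{t+1}=M(x_t-x_t^\star)+Be_t,\qquad u_t-u_t^\star=K(x_t-x_t^\star)+e_t .
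\end{equation}

\subsection{Lagged excitation and sensitivity}

The upper bound uses a lagged form of persistence of excitation. Let $\Gamma_i=\E[z^\star_{t+i}x_t^{\star\top}]$.

\begin{definition*}[lagged excitation]
A model is \emph{$(\lambda',\mu)$-exciting} if $\nrm{\Delta\Gamma_i}\ge\mu\,i^{-d}(\lambda')^i\nrm\Delta$ for all $\Delta\in\cV$ and all $i\ge1/\mu$.
\end{definition*}

The lower bound uses the matrix $\Lambda(\theta,H)=K+D_1$, the response of the optimal action to the newest innovation. It is a smooth function of $\theta$ and of the bounded sequence $H$. Moving the plant by $\varepsilon\Delta$ and the filter by $-\varepsilon\Delta G$ leaves the trajectory $z^\star$ unchanged. The effect of this move on the optimal controller is measured by
\[
Z_H(\Delta)=-\frac{d}{d\varepsilon}\,\Lambda(\theta+\varepsilon\Delta,\ H-\varepsilon\Delta G)\Big|_{\varepsilon=0}.
\]
The next lemma supplies the set $\cG$ of Theorem~\ref{thm:law}.

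\begin{lemma}\label{lem:generic}
Let $\theta$ be regular. There is an open dense set $\cG\subseteq\cW$ with $0\in\cG$ such that, for every $H\in\cG$:
\begin{enumerate}[nosep,label=(\roman*)]
\item some critical direction $\Delta$ has $Z_H(\Delta)\ne0$;
\item if $\lambda(\theta)>\rho$, there is $\mu>0$ such that every model $(\theta',H')$ near $(\theta,H)$ is $(\lambda',\mu)$-exciting, where $\lambda'$ is a continuous function of $\theta'$ that equals $\lambda(\theta)$ at $\theta$.
\end{enumerate}
\end{lemma}

\subsection{An interpolation inequality}

Let $\Sh$ be the backward shift, $(\Sh g)_i=g_{i-1}$. The following elementary analogue of the three-circles theorem bounds a solution of a scalar recurrence by its values at the two ends.

\begin{lemma}\label{lem:interp}
Let $p(\Sh)=\prod_{a=1}^d(1-\nu_a\Sh)$ with complex $|\nu_a|\le1$, and let $h\ge2d$ and $\sigma\in[\rho,1]$. For any matrices $g_0,\dots,g_h$, and with $C$ depending only on $d$ and $\rho$,
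\[
\max_{0\le i\le h}\frac{\nrm{g_i}}{\sigma^i}\le Ch^d\Big(\max_{i<d\text{ or }i>h-d}\frac{\nrm{g_i}}{\sigma^i}+\max_{d\le i\le h}\frac{\nrm{(p(\Sh)g)_i}}{\sigma^i}\Big).
\]
\end{lemma}

Lemmas~\ref{lem:regret}--\ref{lem:interp} are proved in Appendix~\ref{app:tech}.

\section{Proofs and Algorithms}

This section contains the algorithm and the main arguments. The concentration and perturbation estimates for the upper bound are in Appendix~\ref{app:alg}.

\subsection{Upper Bound for Unknown Correlation Time}

Set $r=\lceil T^\beta\rceil$, $\ell=\lceil\log^2T\rceil$, $\tau_0=1$, and $\tau_j=2^jr$ for $j\ge1$. Phase $j$ consists of the rounds $\tau_j\le t<\tau_{j+1}$. Let $I_j$ be this phase without its first and last $\ell^2$ rounds. Write $n_j=|I_j|$ and $\av{y_t}_j=n_j^{-1}\sum_{t\in I_j}y_t$.

Algorithm~\ref{alg} probes only in phase $0$. This yields a confidence ball that is valid whatever the correlations are. After each phase it selects the plant in the ball whose residuals have the shortest memory, fits a noise model to these residuals, and plays the resulting certainty-equivalent controller.

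\begin{algorithm}[ht]
\caption{}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $\beta,T,\Theta,K_0,Q,R$.
\State In phase $0$, \textbf{play} $u_t=K_0x_t+\eta_t$ with i.i.d.\ $\eta_t\sim\mathcal N(0,I)$.
\State Let $\theta^0$ minimize $\sum_{i=0}^d\nrm{\av{(x_{t+1}-\theta'z_t)\eta_{t-i}^\top}_0}_F^2$ over $\theta'\in\Theta$.
\State Let $\cB=\{\theta'\in\Theta:\nrm{\theta'-\theta^0}\le\ell^3r^{-1/2}\}$.
\For{$j=0,1,\dots$, at the end of phase $j$,}
\State Find the smallest $h\in\{1,\dots,\ell\}$ for which some $\hat\theta\in\cB$ has residuals $\hat w_t=x_{t+1}-\hat\theta z_t$ with
\begin{equation}\label{eq:envelope}
\nrm{\av{\hat w_{t+i}z_t^\top}_j}\le\ell^3\,n_j^{-\min\{i/h,1\}/2}\qquad(0\le i\le\ell),
\end{equation}
\Statex\hspace{\algorithmicindent}and fix such a $\hat\theta$.
\State Set $\hat\Omega_i=\av{\hat w_{t+i}\hat w_t^\top}_j$ and $\hat\Omega_{-i}=\hat\Omega_i^\top$ for $0\le i\le\ell$.
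\State Solve $\hat\Omega_i=\sum_{m=1}^\ell\hat\Phi_m\hat\Omega_{i-m}$, $1\le i\le\ell$, and set $\hat\Phi_m=0$ for $m>\ell$.
\State Compute $\hat K$ and $\hat F_i$ from $(\hat\theta,\hat\Phi)$ by \eqref{eq:F}, truncating the series for $Y$ at $a=\ell$.
\State In phase $j+1$, \textbf{play} $u_t=\hat Kx_t+\sum_{i=1}^\ell\hat F_i\,(x_{t-i+1}-\hat\theta z_{t-i})$.
\EndFor
\State \textbf{abort rule:} if a step cannot be carried out, or the proposed action gives $\nrm{z_t}>\ell$, play $u_t=K_0x_t$ from that round on.
\end{algorithmic}
\end{algorithm}

The constraints \eqref{eq:envelope} are convex in $\hat\theta$. Each phase thus requires at most $\ell$ convex programs, one linear system and one Riccati equation, all of size polynomial in $d,k$ and $\log T$. We prove the following uniform version of Theorem~\ref{thm:upper}. It implies the earlier statement by Lemma~\ref{lem:generic}(ii).

\begin{theorem*}[Theorem~\ref{thm:upper} restated]
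Fix $\beta,\rho$, numbers $L,\mu>0$, and a compact set of controllable systems in $\Theta$ that are stabilized by $K_0$. Consider all models with $\theta$ in this set and $\nrm H_\rho,\nrm\Phi_\rho\le L$. There is $C$ such that, for all large $T$, Algorithm~\ref{alg} satisfies on each of them
\[
\E R_T\le(\log T)^C\,T^{1-\beta}.
\]
If the model is also $(\lambda,\mu)$-exciting for some $\lambda=\rho^\alpha$ with $0<\alpha\le1-\beta$, then
\[
\E R_T\le(\log T)^C\,(T^\beta+T^\alpha).
\]
\end{theorem*}

In this subsection and Appendix~\ref{app:alg}, $T$ is large and $a\lesssim b$ means $a\le(\log T)^Cb$. Constants depend only on the data fixed in the theorem and on $Q,R$. For large $T$ we have $n_j\ge r$, and phase $j+1$ has at most $4n_j$ rounds. Define
\[
h_j=\Big\lceil\frac{\log n_j}{2\log(1/\rho)}\Big\rceil,\qquad\bar\rho=\rho^{1-\beta/2},
\]
so that $\rho\,n_j^{-1/2}\le\rho^{h_j}\le n_j^{-1/2}$ and $2d\le h_j\le\ell$.

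\begin{lemma}\label{lem:good}
There is an event $\cE$ with $\PP(\cE^c)\le e^{-c\log^2T}$ on which the algorithm never aborts. On $\cE$, the quantities computed after any phase $j$ satisfy the following, with $\varepsilon_j=\nrm{\hat\theta-\theta}+n_j^{-1/2}$:
\begin{enumerate}[nosep,label=(\roman*)]
\item $\nrm{\av{w_{t+i}z_t^\top}_j}+\nrm{\av{\hat w_{t+i}z_t^\top}_j}\lesssim\rho^{\min\{i,h_j\}}$ for $0\le i\le\ell$;
\item $\varepsilon_j\lesssim r^{-1/2}$, $\nrm{\hat K-K}\lesssim\varepsilon_j$, and $\nrm{e_t}\lesssim\varepsilon_j$ throughout phase $j+1$;
\item $\nrm{\hat F_i}\lesssim\bar\rho^{\min\{i,h_j\}}$ for $1\le i\le\ell$.
\end{enumerate}
\end{lemma}

The next lemma is the main step. The correlations that it bounds from below can be much smaller than the error of the controller, so they cannot be controlled by a direct comparison with $z^\star$. We compare with $z^\star$ at a short lag, and carry the bound to the long lag by interpolation.

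\begin{lemma}\label{lem:excite}
Suppose the model is $(\lambda,\mu)$-exciting with $\lambda=\rho^\alpha$ and $0<\alpha\le1-\beta$. On $\cE$, for every completed phase $j\ge1$ and every $\Delta\in\cV$,
\[
\max_{h_j-d<i\le h_j}\nrm{\Delta\av{z_{t+i}x_t^\top}_j}\ \gtrsim\ \lambda^{h_j}\nrm\Delta .
\]
\end{lemma}

\begin{proof}
Let $\nrm\Delta=1$, $h=h_j$ and $g_i=\Delta\av{z_{t+i}x_t^\top}_j$. Since there is no abort, $\nrm{g_i}\le\ell^2$ for $|i|\le\ell^2$. Put $\omega_m=\bar\rho^{\min\{m,h\}}$, and note that $\omega_m\omega_{m'}\le\omega_{m+m'}$. In this proof $\hat\theta,\hat K,\hat F$ denote the quantities used during phase $j$. As $h_j-h_{j-1}\le C$, Lemma~\ref{lem:good}(iii) gives $\nrm{\hat F_m}\lesssim\omega_m$.

\emph{Step 1: a scalar recurrence.} Write $\hat F(\Sh)=\sum_m\hat F_m\Sh^m$. During the phase,
\[
x_t=\theta z_{t-1}+w_{t-1},\qquad u_t=\hat Kx_t+\hat F(\Sh)\big(w_t+(\theta-\hat\theta)z_t\big).
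\]
These equations read $(X(\Sh)+E(\Sh))z_t=N(\Sh)w_t$, where
\[
X=\begin{bmatrix}I-A\Sh&-B\Sh\\-K&I\end{bmatrix},\qquad
E=\begin{bmatrix}0\\ [K-\hat K\ \ 0]+\hat F(\Sh)(\hat\theta-\theta)\end{bmatrix},\qquad
N=\begin{bmatrix}\Sh I\\ \hat F(\Sh)\end{bmatrix}.
\]
The $m$th coefficients of $X$ and $N$ are $\lesssim\omega_m$, and that of $E$ is $\lesssim r^{-1/2}\omega_m$. Bounds of this form are preserved by products of boundedly many polynomials of degree at most $\ell$.

Let $p=\det X=\det(I-M\Sh)$, $\chi=\det(X+E)$ and $W=\operatorname{adj}(X+E)\,N$. These have degree at most $(d+k)\ell$, and
\[
|\chi_m-p_m|\lesssim r^{-1/2}\omega_m,\qquad\nrm{W_m}\lesssim\omega_m .
\]
The identity $\chi(\Sh)z_s=W(\Sh)w_s$ holds for all rounds $s\ge\tau_j+\ell^2$ of the phase. Take $s=t+i$, multiply by $\Delta$ on the left and by $x_t^\top$ on the right, and average over $t\in I_j$. Since $\chi$ is scalar, for $0\le i\le h$ we get
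\begin{equation}\label{eq:rec}
\nrm{(\chi(\Sh)g)_i}\le\sum_m\nrm{W_m}\,\nrm{\av{w_{t+i-m}x_t^\top}_j}\lesssim\bar\rho^{\,i}.
\end{equation}
Here we used Lemma~\ref{lem:good}(i) for $m\le i$. For $m>i$, the average is $\lesssim1$ and $\omega_m\le\bar\rho^{\,i}$.

\emph{Step 2: interpolation.} Let $b=\max_{h-d<i\le h}\nrm{g_i}$. We may assume $b<1$. Set $\sigma=\max\{\bar\rho,b^{1/h}\}$ and $a=\max_{0\le i\le h}\sigma^{-i}\nrm{g_i}$. Splitting the sum at $m=i$ as before gives
\[
\nrm{((\chi-p)(\Sh)g)_i}\lesssim r^{-1/2}(1+a)\sigma^i\qquad(0\le i\le h).
\]
The end terms in Lemma~\ref{lem:interp} are $\lesssim1$ by the choice of $\sigma$. That lemma and \eqref{eq:rec} therefore give $a\lesssim1+r^{-1/2}(1+a)$. Since $r\ge T^\beta$, we conclude that $a\lesssim1$.

\emph{Step 3: a short lag.} Let $i_0=\lceil\log r/(4\log(1/\rho))\rceil$. Then $1/\mu\le i_0\le h\le Ci_0$, and $\lambda^{i_0}\ge\rho^{i_0}\ge\rho\,r^{-1/4}$. By \eqref{eq:track} and Lemma~\ref{lem:good}(ii), $\nrm{z_t-z_t^\star}\lesssim r^{-1/2}$ for $t\ge\tau_1+\ell^2$. Together with property (E3) of $\cE$ (Appendix~\ref{app:alg}), this gives $\nrm{g_{i_0}-\Delta\Gamma_{i_0}}\lesssim r^{-1/2}$. Lagged excitation and Step 2 now yield
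\[
\lambda^{i_0}\lesssim\nrm{g_{i_0}}\lesssim\sigma^{i_0}.
\]
Raising this to the bounded power $h/i_0$ gives $\lambda^h\lesssim\sigma^h$. This rules out $\sigma=\bar\rho$, because $(\lambda/\bar\rho)^h\ge\rho^{-\beta h/2}\ge r^{\beta/4}$. Hence $b=\sigma^h\gtrsim\lambda^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:regret} it suffices to bound $\E\sum_t\nrm{e_t}^2$. The abort rule and the stability of $A+BK_0$ ensure that $\nrm{z_t}\le C(\ell+\max_{1\le s\le T}\nrm{w_s})$ on every sample path. Thus $\sum_t\nrm{e_t}^2$ has a second moment polynomial in $T$. By the Cauchy--Schwarz inequality, $\cE^c$ contributes $o(1)$.

On $\cE$, phase $0$ contributes $\lesssim r$, and phase $j+1$ contributes $\lesssim n_j\varepsilon_j^2\lesssim n_j/r$. There are $O(\log T)$ phases, so the total is $\lesssim r+T/r$. This proves the first bound.

For the second bound, note that phase $1$ contributes $\lesssim n_0/r\le2$. Let $j\ge1$, and let $\hat\theta$ be the estimate computed after phase $j$. Lemma~\ref{lem:good}(i) gives, for $h_j-d<i\le h_j$,
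\[
\nrm{(\hat\theta-\theta)\av{z_{t+i}x_t^\top}_j}=\nrm{\av{(w_{t+i}-\hat w_{t+i})x_t^\top}_j}\lesssim n_j^{-1/2}.
\]
As $\hat\theta-\theta\in\cV$, Lemma~\ref{lem:excite} gives $\varepsilon_j\lesssim n_j^{-1/2}\lambda^{-h_j}\lesssim n_j^{(\alpha-1)/2}$. Phase $j+1$ therefore contributes $\lesssim n_j^\alpha\le T^\alpha$.
\end{proof}

\subsection{Lower Bound}

We perturb the plant in a critical direction, and let the first $O(\log T)$ coefficients of the noise filter undo the perturbation. Fix $(\theta,H)$ as in Theorem~\ref{thm:lower}, and a critical $\Delta$ with $Z_H(\Delta)\ne0$. Let $\bar\alpha=\min\{\alpha,1\}$ and $\bar\lambda=\rho^{\bar\alpha}=\max\{\lambda,\rho\}$. Criticality gives $\nrm{\bD M^a}\le C(a+1)^{d-1}\bar\lambda^a$, so by \eqref{eq:G},
\begin{equation}\label{eq:decay}
\nrm{\Delta G_i}\le C\,i^d\bar\lambda^i .
\end{equation}
Set
\[
h=\Big\lceil\frac{\log T}{2\log(1/\rho)}\Big\rceil,\qquad
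\varepsilon=\frac{\min\{T^{(\bar\alpha-1)/2},\,r^{-1/2}\}}{(\log T)^{d+2}},
\]
and define the second model by
\[
\theta'=\theta+\varepsilon\Delta,\qquad H'_i=H_i-\varepsilon\Delta G_i\,\mathbf 1\{i\le h\}\quad(i\ge1).
\]
By \eqref{eq:decay},
\[
\nrm{H'-H}_\rho\le C\varepsilon h^{d+1}(\bar\lambda/\rho)^h\le C\varepsilon h^{d+1}T^{(1-\bar\alpha)/2}\le C/\log T .
\]
So for large $T$ the second model is within distance $C/\log T$, and $\nrm{\Phi'}_\rho\le C$.

Fix an algorithm with $\E R_T\le r$ on $(\theta,H)$. Let $\PP$ and $\PP'$ be the joint laws, under the two models, of the learner's randomness, the initial innovations $(\xi_s)_{s\le0}$, and the states $x_1,\dots,x_T$. On this common space, define $\xi_t$ and $\xi_t'$ for $1\le t<T$ recursively by
\begin{equation}\label{eq:innov}
x_{t+1}-\theta z_t=\sum_{i\ge0}H_i\xi_{t-i},\qquad x_{t+1}-\theta'z_t=\sum_{i\ge0}H'_i\xi'_{t-i},
\end{equation}
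with $\xi'_s=\xi_s$ for $s\le0$. Then $\xi$ is the innovation sequence under $\PP$, and $\xi'$ is the one under $\PP'$. They generate the same filtration. Let $e_t$ and $e_t'$ be the action errors computed in the two models.

\begin{lemma}\label{lem:kl}
The divergence $\mathrm{KL}(\PP\,\|\,\PP')$ tends to $0$ as $T\to\infty$, uniformly in $r$ and in the algorithm.
\end{lemma}

\begin{proof}
Let $a_t=\xi_t-\xi_t'$, which vanishes for $t\le0$. Subtracting the two equations in \eqref{eq:innov} gives, for $t\ge1$,
\[
\sum_{i\ge0}H'_ia_{t-i}=\varepsilon\Delta z_t-\varepsilon\sum_{i=1}^h\Delta G_i\xi_{t-i}
=\varepsilon\Delta(z_t-z_t^\star)+\varepsilon\sum_{i>h}\Delta G_i\xi_{t-i}.
\]
In particular $a_t$ is $\cF_t$-measurable. It is the difference between the conditional means of $x_{t+1}$ under the two laws, so the chain rule gives $\mathrm{KL}(\PP\,\|\,\PP')=\frac12\sum_{t<T}\E\nrm{a_t}^2$.

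The coefficients of the inverse of the filter $H'$ are summable, uniformly in $T$. Young's convolution inequality and \eqref{eq:decay} give
\[
\sum_{t<T}\E\nrm{a_t}^2\le C\varepsilon^2\sum_{t<T}\E\nrm{z_t-z_t^\star}^2+C\varepsilon^2Th^{2d}\bar\lambda^{2h}.
\]
By \eqref{eq:track} and Lemma~\ref{lem:regret}, the sum on the right is at most $C(1+\sum_{t<T}\E\nrm{e_t}^2)\le Cr$. Also $\bar\lambda^{2h}\le T^{-\bar\alpha}$. Both terms tend to zero by the choice of $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gap}
For large $T$, with $\PP$-probability at least $3/4$ we have $\sum_{t<T}\nrm{e_t-e'_t}^2\ge cT\varepsilon^2$.
\end{lemma}

\begin{proof}
We have $e_t-e_t'=(K'-K)x_t+\sum_{i\ge1}(D'_i\xi'_{t-i}-D_i\xi_{t-i})$. For $t\ge2$, both $x_t$ and $\xi'_{t-1}$ equal $\xi_{t-1}$ plus an $\cF_{t-1}$-measurable vector. Hence
\[
e_t-e'_t=\big(\Lambda(\theta',H')-\Lambda(\theta,H)\big)\xi_{t-1}+(\text{an $\cF_{t-1}$-measurable vector}).
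\]
Truncating the perturbation of the filter at lag $h$ changes $D_1'$ by $O(\varepsilon\sum_{a\ge h}\nrm{(M')^a})=o(\varepsilon)$. So the matrix in parentheses equals $-\varepsilon Z_H(\Delta)+o(\varepsilon)$, and has norm at least $c\varepsilon$. Since $\xi_{t-1}$ is standard Gaussian, there is $c'>0$ with $\PP(\nrm{e_t-e'_t}\le c'\varepsilon\mid\cF_{t-1})\le1/8$. By Markov's inequality, with probability at least $3/4$ this event occurs in at most half of the rounds $2\le t<T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On the event of Lemma~\ref{lem:gap}, at least one of $\sum_{t<T}\nrm{e_t}^2$ and $\sum_{t<T}\nrm{e'_t}^2$ is at least $cT\varepsilon^2/4$. By Lemma~\ref{lem:kl} and Pinsker's inequality, the total variation distance between $\PP$ and $\PP'$ is at most $1/4$. The $\PP$-probability of the first alternative and the $\PP'$-probability of the second therefore add up to at least $1/2$, and
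\[
\E\sum_{t<T}\nrm{e_t}^2+\E'\sum_{t<T}\nrm{e'_t}^2\ge cT\varepsilon^2/8 .
\]
Applying Lemma~\ref{lem:regret} to both models gives $\E'R_T\ge cT\varepsilon^2-Cr$. Finally, $T\varepsilon^2=\min\{T^\alpha,T/r\}/(\log T)^{2d+4}$ because $r\ge1$.
\end{proof}

\subsection{The Minimax Exponent}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Theorem~\ref{thm:lower} with $r=T^{\min\{\alpha,1/2\}}/(\log T)^{2d+5}$. Either the regret on $(\theta,H)$ exceeds $r$, or the regret on $(\theta',H')$ is at least $(c\log T-C)r$. Hence $\mathcal R_T(\theta,H,\delta)\ge r$ for every $\delta>0$ and all large $T$.

For small $\delta$, the restated Theorem~\ref{thm:upper} applies uniformly on the $\delta$-neighborhood of $(\theta,H)$. If $\alpha\ge1/2$, use its first bound with $\beta=1/2$. If $\alpha<1/2$, take $\beta=\alpha$. By Lemma~\ref{lem:generic}(ii), each model in the neighborhood is $(\rho^{\alpha'},\mu)$-exciting, where $\alpha'\to\alpha$ uniformly as $\delta\to0$. In particular $\alpha'\le1-\beta$ for small $\delta$, and the second bound completes the proof.
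\end{proof}

\appendix

\section{Algorithm~\ref{alg} Proofs}\label{app:alg}

\subsection{The Good Event}

Extend $\eta_t$ to an i.i.d.\ sequence on $\mathbb Z$, and let $z_t^\circ$ be the stationary trajectory under $u_t=K_0x_t+\eta_t$. Let $y_t=(w_t;\eta_t;z_t^\circ;z_t^\star)$. The event $\cE$ consists of the following statements, for all completed phases $j$ and all $|i|\le\ell$:
\begin{enumerate}[nosep,label=(E\arabic*)]
\item $\nrm{\xi_t},\nrm{\eta_t}\le\log(T+|t|)$ for all $t\in\mathbb Z$;
\item $\nrm{\av{\xi_{t+i}z_t^\top\mathbf 1\{\nrm{z_t}\le\ell\}}_j}\le\ell^2n_j^{-1/2}$ if $i\ge0$;
\item $\nrm{\av{y_ty_{t+i}^\top}_j-\E[y_ty_{t+i}^\top]}\le\ell^2n_j^{-1/2}$.
\end{enumerate}

For (E1), sum the Gaussian tail bounds over $t$. In (E2), each entry of the unnormalized sum is a martingale with conditionally Gaussian increments of variance at most $\ell^2$, so it is sub-Gaussian with variance proxy $n_j\ell^2$.

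For (E3), note that $y_t$ is obtained from i.i.d.\ Gaussians by a filter with summable coefficients. Each entry of the average is therefore a quadratic form $g^\top Xg$ in a standard Gaussian vector, with $\nrm X\le C/n_j$ and $\nrm X_F^2\le C/n_j$. We apply the Hanson--Wright inequality \citep{rudelson}:
\[
\PP\big(|g^\top Xg-\operatorname{tr}X|>s\big)\le2\exp\big(-c\min\{s^2/\nrm X_F^2,\ s/\nrm X\}\big).
\]
A union bound now gives $\PP(\cE^c)\le e^{-c\log^2T}$. On $\cE$ we also have $\nrm{y_t},\nrm{f_t}\le C\log(T+|t|)$ for all $t$.

\subsection{Proof of Lemma~\ref{lem:good}}

We work on $\cE$. Quantities that decay geometrically in $\ell$ are smaller than every power of $T$, and we call them negligible.

\paragraph{The confidence ball.}
In phase $0$, stability of $M_0=A+BK_0$ gives $\nrm{z_t}\le C\log T\le\ell$, so there is no abort. Moreover $z_t-z_t^\circ$ is negligible on $I_0$. Consider the block rows
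\[
\mathbf Z=\big[\av{z_t\eta_{t-i}^\top}_0\big]_{i=0}^d,\qquad\mathbf W=\big[\av{w_t\eta_{t-i}^\top}_0\big]_{i=0}^d .
\]
By (E3), $\nrm{\mathbf W}_F\le C\ell^2r^{-1/2}$, and $\mathbf Z$ is within $C\ell^2r^{-1/2}$ of
\[
\begin{bmatrix}0&B&\cdots&M_0^{d-1}B\\ I&K_0B&\cdots&K_0M_0^{d-1}B\end{bmatrix}.
\]
By controllability this matrix has full row rank, uniformly on the compact set of systems. Minimality of $\theta^0$ gives $\nrm{(\theta^0-\theta)\mathbf Z}_F\le2\nrm{\mathbf W}_F$. Thus $\nrm{\theta^0-\theta}\le C\ell^2r^{-1/2}$, and $\theta\in\cB$.

Now suppose that no abort has occurred by the end of phase $j$. We prove (i)--(iii) and show that none occurs in phase $j+1$. The only property of earlier rounds that we use is $\nrm{z_t}\le\ell$, together with $\nrm{e_t}\le1$ after phase $0$. Constants therefore do not accumulate over phases. Write $n=n_j$ and $h=h_j$.

\paragraph{The plant estimate.}
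Split $w_{t+i}=\sum_aH_a\xi_{t+i-a}$ into the terms $a\le i$ and $a>i$. Apply (E2) to the first part and (E1) to the second:
\[
\nrm{\av{w_{t+i}z_t^\top}_j}\le C\ell^2(n^{-1/2}+\rho^i)\qquad(0\le i\le\ell).
\]
The definition of $h$ gives
\[
\rho^{\min\{i,h\}}\le n^{-\min\{i/h,1\}/2}\le\rho^{\min\{i,h\}-1}.
\]
So $\theta$ satisfies \eqref{eq:envelope} with this $h$. The algorithm selects a value no larger than $h$, and its constraints are then at least as strong. This proves (i). Since $\hat\theta,\theta\in\cB$, we also have $\varepsilon_j\lesssim r^{-1/2}$.

\paragraph{The residual covariances.}
Let $\Omega_i=\E[w_{t+i}w_t^\top]$, so $\nrm{\Omega_i}\le C\rho^{|i|}$. From $\hat w_t-w_t=(\theta-\hat\theta)z_t$ and (E3),
\begin{equation}\label{eq:cov1}
\nrm{\hat\Omega_i-\Omega_i}\lesssim\varepsilon_j\lesssim r^{-1/2}\qquad(|i|\le\ell).
\end{equation}
For $i\ge1$ we also have $\hat\Omega_i=\av{\hat w_{t+i}x_{t+1}^\top}_j-\av{\hat w_{t+i}z_t^\top}_j\hat\theta^\top$. Shifting the window by one round changes the first average by $\lesssim1/n$. Hence (i) gives $\nrm{\hat\Omega_i}\lesssim\rho^{\min\{|i|,h\}}$. Let $\omega_i=\bar\rho^{\min\{|i|,h\}}$. Using $\min\{a,b\}\le a^{\beta/2}b^{1-\beta/2}$, we obtain
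\begin{equation}\label{eq:cov2}
\nrm{\hat\Omega_i-\Omega_i}\lesssim r^{-\beta/4}\omega_i .
\end{equation}

\paragraph{The noise model.}
Let $\mathbf O=(\Omega_{i-m})_{m,i=1}^\ell$ be the covariance matrix of $\mathbf w=(w_{-1};\dots;w_{-\ell})$. We claim that its inverse has blocks
\begin{equation}\label{eq:inv}
\nrm{(\mathbf O^{-1})_{mi}}\le C\ell^2\rho^{|m-i|}.
\end{equation}
Let $\mathbf U$ be block upper triangular with $\mathbf U_{mm}=I$ and $\mathbf U_{m,m+a}=-\Phi_a$. Then
\[
(\mathbf U\mathbf w)_m=\xi_{-m}+\sum_{a>\ell-m}\Phi_aw_{-m-a}.
\]
The sum is independent of $\xi_{-1},\dots,\xi_{-\ell}$, and its $L^2$ norm is at most $C\rho^{\ell-m}$. So $\mathbf U\mathbf O\mathbf U^\top=I+\mathbf N$ with $\mathbf N\succeq0$ and $\nrm{\mathbf N_{mi}}\le C\rho^{2\ell-m-i}$. The identity
\[
(I+\mathbf N)^{-1}=I-\mathbf N+\mathbf N(I+\mathbf N)^{-1}\mathbf N
\]
shows that the blocks of $(I+\mathbf N)^{-1}-I$ are at most $C\rho^{2\ell-m-i}\le C\rho^{|m-i|}$. As $\mathbf O^{-1}=\mathbf U^\top(I+\mathbf N)^{-1}\mathbf U$, the claim follows.

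Since $\omega_a\omega_b\le\omega_{a+b}$, the norm $\ell\max_{m,i}\nrm{\mathbf X_{mi}}/\omega_{m-i}$ on block matrices is submultiplicative. Let $\hat{\mathbf O}=(\hat\Omega_{i-m})_{m,i}$. In this norm, $\mathbf O^{-1}$ is $\lesssim1$ by \eqref{eq:inv}, and $\hat{\mathbf O}-\mathbf O$ is $\lesssim r^{-\beta/4}$ by \eqref{eq:cov2}. By the Neumann series, $\hat{\mathbf O}$ is invertible and $\nrm{(\hat{\mathbf O}^{-1})_{mi}}\lesssim\omega_{m-i}$.

Now $[\hat\Phi_1\cdots\hat\Phi_\ell]=[\hat\Omega_1\cdots\hat\Omega_\ell]\,\hat{\mathbf O}^{-1}$. The true coefficients satisfy $[\Phi_1\cdots\Phi_\ell]\,\mathbf O=[\Omega_1\cdots\Omega_\ell]$ up to a negligible error. With \eqref{eq:cov1}, these two relations give
\[
\nrm{\hat\Phi_m}\lesssim\omega_m,\qquad\sum_{m\ge1}\nrm{\hat\Phi_m-\Phi_m}\lesssim\varepsilon_j .
\]

\paragraph{The controller.}
The Neumann series for summable filters gives $\sum_a\nrm{\hat H_a-H_a}\lesssim\varepsilon_j$. The system $\hat\theta$ is controllable, and by smoothness the errors in $\hat P,\hat K,\hat\Psi$ are at most $C\varepsilon_j$. So is $\sum_a\nrm{\hat M^a-M^a}$. Substituting in \eqref{eq:F} gives (iii), and also $\sum_{i\le\ell}\nrm{\hat F_i-F_i}\lesssim\varepsilon_j$.

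Consider a round $t$ of phase $j+1$ with no earlier abort. Then $\nrm{x_t}\le C\ell$, and the proposed action has error
\[
e_t=(\hat K-K)x_t+\sum_{i=1}^\ell\hat F_i(\theta-\hat\theta)z_{t-i}+\sum_{i=1}^\ell(\hat F_i-F_i)w_{t-i}-\sum_{i>\ell}F_iw_{t-i}.
\]
Thus $\nrm{e_t}\lesssim\varepsilon_j$, and in particular $\nrm{e_t}\le1$. Run the stable recursion $x_{s+1}=Mx_s+B(f_s+e_s)+w_s$ from time $\tau_1$. It gives $\nrm{z_t}\le C\log T\le\ell$, so there is no abort in round $t$. This proves (ii) and completes the induction. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:regret}}

We may assume that the expected cost is finite, since otherwise both $\E R_T$ and $\sum_{t\le T}\E\nrm{e_t}^2$ are infinite. Define
\[
s_t=\sum_{a\ge0}(M^\top)^aPw_{t+a}=Pw_t+M^\top s_{t+1},\qquad V_t=x_t^\top Px_t+2x_t^\top M^\top s_t .
\]
With $v_t=u_t-Kx_t$, equation \eqref{eq:ric} gives $c_t+(\theta z_t)^\top P(\theta z_t)=x_t^\top Px_t+v_t^\top\Psi v_t$. Since $\theta z_t=Mx_t+Bv_t$,
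\[
c_t+V_{t+1}-V_t=v_t^\top\Psi v_t+2v_t^\top B^\top s_t+w_t^\top Pw_t+2w_t^\top M^\top s_{t+1}.
\]
Using $\E[B^\top s_t\mid\cF_t]=-\Psi f_t$, we get
\begin{equation}\label{eq:bell}
\E[c_t+V_{t+1}-V_t]=J+\E[e_t^\top\Psi e_t],
\end{equation}
where $J=\E[w_t^\top Pw_t+2w_t^\top M^\top s_{t+1}-f_t^\top\Psi f_t]$ depends on neither $t$ nor the algorithm. As $V_1=0$ and $V_{T+1}\ge-C\nrm{s_{T+1}}^2$, summing gives the upper bound with $J$ in place of $J_\star$.

For the lower bound, choose $\gamma\in(0,1)$ with $Q\succeq2\gamma P$. Then $\E c_t\ge\gamma\E V_t-C$. Let $b_t=1-(1-\gamma)^{T+1-t}$, so that $b_t=b_{t+1}+\gamma(1-b_{t+1})$. Add \eqref{eq:bell} with weight $b_{t+1}$ and the last inequality with weight $1-b_{t+1}$:
\[
\E c_t\ge b_{t+1}\big(J+\E[e_t^\top\Psi e_t]\big)+b_t\E V_t-b_{t+1}\E V_{t+1}-C(1-b_{t+1}).
\]
Sum over $t$. The potential terms cancel because $V_1=0$ and $b_{T+1}=0$. Moreover $\sum_t(1-b_{t+1})\le1/\gamma$, and $b_{t+1}\ge\gamma$ for $t<T$. This gives the lower bound with $J$ in place of $J_\star$.

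Finally, the controller $u_t=Kx_t+\sum_{i<t}F_iw_{t-i}$ has $\sum_t\E\nrm{e_t}^2\le C$. The two bounds therefore show that $J=J_\star$. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

\paragraph{Sensitivity.}
By \eqref{eq:F} and \eqref{eq:G}, $D$ is linear in $H$ and $G$ is affine in $H$. So $Z_H(\Delta)$ is a continuous affine function of $H$. We show that $Z_0(\Delta)=Z(\Delta)$. Differentiating \eqref{eq:ric} in the direction $\Delta$ gives
\[
\dot P=M^\top\dot PM+\bD^\top PM+M^\top P\bD,\qquad
\Psi\dot K=-\Delta_B^\top PM-B^\top(\dot PM+P\bD).
\]
Solving the first equation by its geometric series, we find
\[
\dot K=-Z(\Delta)-\Psi^{-1}B^\top\sum_{a\ge0}(M^\top)^aP\bD M^a .
\]
At $H=0$ we have $\Delta G_{a+1}=\bD M^a$, so the derivative of $D_1$ cancels the last term. Hence $Z_0(\Delta)=Z(\Delta)$. By regularity, we can fix a critical direction $\Delta_\star$ with $Z_0(\Delta_\star)\ne0$.

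\paragraph{Excitation.}
Suppose $\lambda(\theta)>\rho$. Fix $\lambda_1\in(\rho,\lambda(\theta))$ larger than every pole modulus below $\lambda(\theta)$. Consider a model whose plant is near $\theta$, and let all matrices now refer to this model. Let $\Pi$ be the spectral projector for its poles of modulus above $\lambda_1$, and let $\lambda'$ be the least modulus among them. Both depend continuously on the plant. Hence $\nrm{\bD\Pi}\ge c\nrm\Delta$ on $\cV$, uniformly near $\theta$.

Let $X_i=\E[x^\star_{t+i}x_t^{\star\top}]$ and $U_i=\E[(w_{t+i}+Bf_{t+i})x_t^{\star\top}]$. Then $X_{i+1}=MX_i+U_i$ and $\nrm{U_i}\le C\rho^i$. With $M$ inverted on the range of $\Pi$, define
\[
\Xi=X_0+\sum_{m\ge0}M^{-m-1}\Pi U_m .
\]
The series converges because $\rho<\lambda_1$. The recursion gives
\[
\Pi X_i=M^i\Pi\,\Xi-\sum_{m\ge i}M^{i-1-m}\Pi U_m=M^i\Pi\,\Xi+O(\rho^i),\qquad(I-\Pi)X_i=O(\lambda_1^i).
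\]
Also $\E[f_{t+i}x_t^{\star\top}]=O(\rho^i)$. Therefore
\[
\Delta\Gamma_i=\bD M^i\Pi\,\Xi+O(\lambda_1^i\nrm\Delta).
\]
The Schur form gives $\nrm{M^{-i}\Pi}\le Ci^{d-1}(\lambda')^{-i}$ for $i\ge1$. If $\Xi$ is invertible, the main term thus has norm at least $c\,i^{1-d}(\lambda')^i\nrm\Delta$, and it dominates the remainder for large $i$. The matrix $\Xi$ is continuous in the model. So (ii) holds whenever $\det\Xi\ne0$ at $(\theta,H)$. For fixed $\theta$, $\Xi$ is a quadratic polynomial in $H$, and at $H=0$ it equals $X_0\succeq I$.

\paragraph{The set $\cG$.}
Let $\cG$ consist of those $H\in\cW$ with $Z_H(\Delta_\star)\ne0$ and, if $\lambda(\theta)>\rho$, with $\det\Xi\ne0$. This set is open and contains $0$. Along a line $s\mapsto sH$, both conditions are the non-vanishing of a polynomial that is nonzero at $s=0$. They fail for only finitely many $s$, so $\cG$ is dense in $\cW$. \qed

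\subsection{Proof of Lemma~\ref{lem:interp}}

Replace $g_i$ by $\sigma^{-i}g_i$ and $\nu_a$ by $\nu_a/\sigma$. We may then assume that $\sigma=1$ and $|\nu_a|\le1/\rho$. Let $g'_i=g_i-\nu_dg_{i-1}$ for $1\le i\le h$. Solve this recursion forward if $|\nu_d|\le1$, and backward otherwise. In both cases,
\[
\max_i\nrm{g_i}\le\max\{\nrm{g_0},\nrm{g_h}\}+h\max_i\nrm{g'_i}.
\]
This proves the case $d=1$. In general, the first and last $d-1$ terms of $g'$ are at most $1+1/\rho$ times the largest of the first and last $d$ terms of $g$. Applying the remaining $d-1$ factors of $p$ to $g'$ gives $p(\Sh)g$. The claim follows by induction on $d$. \qed

\subsection{The Three Basic Cases}

\begin{lemma}\label{lem:examples}
Let $(A,B)$ be controllable.
\begin{enumerate}[nosep,label=(\roman*)]
\item If $\cV=\{[\Delta_A\;0]\}$, then $\lambda$ is the smallest modulus of a pole, and $\theta$ is regular if $A$ is invertible.
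\item If $\cV=\{[0\;\Delta_B]\}$, then $\lambda$ is the largest $s>0$ with $\operatorname{rank}(K\Pi_s)=k$, or $0$ if there is none. The system is regular if $A$ is invertible and the poles are distinct.
\item If $\cV$ is the whole space, then $\lambda=0$, and $\theta$ is regular if $A\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The values of $\lambda$ follow directly from the definition. By \eqref{eq:ric}, $A=(I+BR^{-1}B^\top P)M$. So $M$ is invertible if $A$ is, and nonzero if $A$ is.

(i) Let $M^\top q=\nu q$ with $q\ne0$ and $|\nu|=\lambda$, and let $v\ne0$ be real. Extending $Z$ complex-linearly, \eqref{eq:Z} gives
\[
Z([vq^\top\;0])=\Psi^{-1}B^\top q\,v^\top PM^2(I-\nu M)^{-1}.
\]
This is nonzero, because controllability of $(M,B)$ implies $B^\top q\ne0$. The real and imaginary parts of $[vq^\top\;0]$ are critical, and one of them has $Z\ne0$.

(ii) There is a real $q\ne0$ with $q^\top K\Pi_s=0$ for all $s>\lambda$. Every $[0\;vq^\top]$ is then critical. Suppose that $Z$ vanishes on all of them, and let
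\[
X=\sum_{a\ge0}(M^\top)^aK^\top qv^\top PM^{a+1}.
\]
Then $qv^\top P=-B^\top X$ by \eqref{eq:Z}. Hence $X=M^\top XM+K^\top qv^\top PM=A^\top XM$.

Equation \eqref{eq:ric} gives $A^\top PM=P-Q$, and $0\preceq P-Q\prec P$, so $|\det A\det M|<1$. As the poles are distinct, some pole $\nu$ has a reciprocal that is not an eigenvalue of $A$. Let $Mm=\nu m$ with $m\ne0$. Then $Xm=\nu A^\top Xm$, which forces $Xm=0$. So $v^\top Pm=0$ for every $v$, a contradiction.

(iii) The direction $[-\Delta_BK\;\;\Delta_B]$ has $\bD=0$, so it is critical. It has $Z=\Psi^{-1}\Delta_B^\top PM$, which is nonzero for some $\Delta_B$.
\end{proof}

\end{document}
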